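# Differentially Private Convex Distributed Learning: Removing the Privacy Floor via Multi-Level Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For differentially private ADMM, the excess empirical risk with feasibility violation has a communication term $O(1/t)$ after $t$ rounds, whatever the diameter or spectral gap of the network. The known privacy term, however, equals the error $\tau$ that a node would incur by training alone, and it does not decrease with $t$. We ask how fast this term can decay if the $O(1/t)$ term is to be kept. For convex Lipschitz losses on any connected network of $n$ nodes, we give an algorithm that lowers the privacy term to $\tau/\sqrt{\min\{t,n\}}$ and keeps the other terms, all up to a factor $t^{o(1)}\log n$. We also prove that, in high dimension, the privacy and communication terms are both necessary on a path, even with unlimited computation and message length. The algorithm nests accelerated proximal methods along a hierarchy of clusters and spends the privacy budget unevenly at random.

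## 1 Introduction

In distributed learning, nodes fit a common model to their private datasets by exchanging messages with their neighbours. The Alternating Direction Method of Multipliers (ADMM) does this without waiting for agreement across the network. Its accuracy is usually measured by the excess empirical risk plus a penalty on disagreement along edges (Ouyang et al., 2013).

Huang and Gong (2020) make ADMM differentially private with $l$ noisy local steps in each of $t$ rounds. For bounded degree and unit problem constants, their error bound per node has order
$$\frac1{\sqrt{tl}}+\frac1t+\tau,\qquad \tau\asymp\frac{\sqrt{d\ln(1/\delta)}}{m\epsilon},$$
where $d$ is the dimension and $m$ is the number of records per node. The bound holds on every connected network. But the floor $\tau$ is the excess risk of a node that never communicates (Bassily et al., 2014), so the bound shows no averaging of noise across nodes.

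Algorithms with an untrusted server do average the noise and reach $\tau/\sqrt n$ (Lowy and Razaviyayn, 2023; Gao et al., 2024). On a graph, each of their iterations must cross the network, which multiplies the $1/t$ term by the diameter. Averaging only over distance $r$ multiplies it by $r$.

This suggests a trade-off between averaging the noise and keeping the $1/t$ rate. We show that, in the worst case over networks, there is essentially none. Our contributions are:

1. We give a private algorithm whose error per node, on every connected graph of bounded degree, is at most $t^{o(1)}\log n$ times
$$\frac1{\sqrt{tl}}+\frac1t+\frac{\tau}{\sqrt{\min\{t,n\}}}.$$
The full result (Theorem 4) allows arbitrary degrees and dataset sizes. It assumes neither smoothness nor similarity of the datasets.
2. We prove matching lower bounds for the last two terms on a long path (Theorem 5). They determine the worst-case error over bounded-degree networks up to $t^{o(1)}\log n$ in high dimension (Corollary 6).

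Section 2 states the problem. Section 3 gives the algorithm and its privacy analysis, and Section 4 gives the utility results. Section 5 compares rates, Section 6 reviews related work, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ nodes, and let $\mathcal N_i$ be the neighbours of node $i$. Node $i$ holds a dataset $\mathcal D_i$ of $m_i$ records and has the objective
$$L_i(w)=\frac1{m_i}\sum_{z\in\mathcal D_i}\ell(z,w)+\frac\lambda n\phi(w),\qquad w\in\mathcal W .$$
The set $\mathcal W\subset\mathbb R^d$ is closed and convex, with diameter at most $D$ and Euclidean projection $\Pi$. The functions $\ell(z,\cdot)$ and $\phi$ are convex. We fix subgradients for them and assume $\|\nabla\ell(z,w)\|\le c_1$ and $\|\nabla L_i(w)\|\le G$ on $\mathcal W$. Let $w^*$ minimize $\sum_iL_i$ over $\mathcal W$.

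In each of $t$ rounds, every node computes locally and sends messages to its neighbours. Node $i$ then publishes $\hat w_i\in\mathcal W$. The graph and the problem parameters are public. Nodes have independent private coins and may also use public coins. For $\beta\ge0$, the excess empirical risk with feasibility violation is
$$\mathrm{Err}=\mathbb E\Big[\sum_{i\in\mathcal V}\big(L_i(\hat w_i)-L_i(w^*)\big)+\beta\sum_{i\in\mathcal V}\sum_{i'\in\mathcal N_i}\|\hat w_i-\hat w_{i'}\|\Big].\tag{1}$$

### 2.2 Privacy Concern

The adversary sees the whole transcript, consisting of all messages, outputs and public coins. Let $P,P'$ be the laws of the transcript on two inputs that differ in one record of one node. A protocol is:

- $(\epsilon,\delta)$-differentially private if always $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$;
- $\mu^2/2$-zero-concentrated differentially private (zCDP) if the Rényi divergences always satisfy $D_\alpha(P\|P')\le\alpha\mu^2/2$ for all $\alpha\ge1$.

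The second is the type of guarantee that moments accounting gives for Gaussian noise. We use three facts from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. Finally, $\mu^2/2$-zCDP implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-differential privacy. Hence $\mu=\epsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\epsilon,\delta)$-differential privacy whenever $\epsilon\le2\ln(1/\delta)$.

### 2.3 The ADMM Benchmark

Put $\tau_i=2c_1\sqrt d/(m_i\mu)$. With the best penalty parameter, the bound stated by Huang and Gong (2020) has order
$$D\Big(\frac{nG}{\sqrt{tl}}+\frac{\beta|\mathcal E|}t+\sum_{i}\tau_i\Big).\tag{2}$$
We use (2) only for comparison.

## 3 Multi-Level Differentially Private Distributed Learning

### 3.1 Main Idea

This subsection is informal. We group the nodes into nested clusters at levels $j=0,\dots,H$, with radius about $K^j$ and $K^H\approx t$. Each cluster approximates a proximal step by about $K$ accelerated iterations, and its subclusters supply the gradients. Large clusters average much noise but are queried rarely, so their communication delay is affordable.

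The difficulty is that a noisy proximal step is biased, and acceleration accumulates this error (Devolder et al., 2014). An error made at level $j$ is amplified by about $K^{H-j}$. The cluster is also queried about $K^{H-j}$ times, so an even split of its privacy budget costs this factor a second time. With both factors, the analysis returns the floor in (2).

We remove the second factor by randomized multilevel debiasing (Blanchet and Glynn, 2015; Asi et al., 2021), applied to the privacy budget. Most queries receive a small share of the budget, and a few receive a large one. The answer has the mean of an expensive query, but nearly the variance and expected cost of a cheap one.

### 3.2 Our Approach

Assume $t\ge64$ and $1\le l\le t^3$. Set
$$\Lambda=\lceil3\ln t\rceil,\qquad K=2^{\lceil\sqrt{\ln t\,\ln\ln t}\,\rceil},\qquad R=4\Lambda+6K\log_2n .$$
Then $K\ge4$ and $4\Lambda\le t$. Let $H$ be the largest nonnegative integer with $3R(4\Lambda K)^H\le t$, or $H=0$ if there is none. For $C\subseteq\mathcal V$, let $\partial C$ be the set of edges with exactly one end in $C$.

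**Lemma 1 (Cluster Hierarchy).** There are partitions $\mathcal P_0,\dots,\mathcal P_H$ of $\mathcal V$, each refining the next, with $\mathcal P_0$ the singletons, such that
$$\sum_{C\in\mathcal P_j}|\partial C|\le\frac{8|\mathcal E|}{K^j},\qquad|\mathcal P_j|\le1+\frac{4n}{K^j}.$$
Every $C\in\mathcal P_j$ has a leader that reaches all of $C$ by paths inside $C$ of length at most $r_j=\lfloor3K^j\log_2n\rfloor$.

*Proof.* We use ball growing (Awerbuch, 1985). Fix a spanning tree. Give each edge weight $1/|\mathcal E|$, plus $1/n$ if it is a tree edge. The total weight is at most $2$, and each weight is at least $2/n^2$.

For $j=H,\dots,1$, split each cluster of the level above (initially $\mathcal V$) as follows. In the subgraph induced by its unassigned nodes, choose a leader. Let $W_r$ be the weight of the edges inside the ball of radius $r$ around it. Take the first $r\ge1$ with $W_{r+1}\le(1+K^{-j})W_r$, make that ball a cluster, and repeat.

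If the leader is isolated, then $r=1$. Otherwise $(1+K^{-j})^{r-1}\le W_r/W_1\le n^2$, so $r\le1+2K^j\log_2n$. In both cases $r\le r_j$.

Removing the ball cuts weight at most $W_{r+1}-W_r\le K^{-j}W_r$. Thus level $j$ cuts new weight at most $2K^{-j}$, and the total weight cut by $\mathcal P_j$ is at most $4K^{-j}$. The latter bound also holds for $j=0$. So $\mathcal P_j$ cuts at most $4|\mathcal E|/K^j$ edges and at most $4n/K^j$ tree edges. The number of clusters is at most one more than the number of cut tree edges. ∎

We regard clusters at different levels as distinct, and write $C'\prec C$ when $C'$ is a child of $C$. Let
$$B=\Lambda(5\Lambda^2)^H\big(H+1+\ln(nt^2)\big).$$
For $C\in\mathcal P_j$, define the following public numbers from the bottom up:
$$\begin{aligned}
v_C&=(42\Lambda)^jB\sum_{i\in C}\tau_i^2,\\
b_C&=2\beta|\partial C|+(5K)^{(H-j)/2}\Big(\sqrt{2v_C}+\mathbf 1_{j=0}\frac{2G}{\sqrt l}\Big),\\
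a_C&=\frac{K^{H-j}b_C}D+\frac8{K^2}\sum_{C'\prec C}a_{C'},\\
\Gamma_C&=E_C+\frac{v_C}{a_C},\qquad
E_C=\begin{cases}GD/t^3+2G^2/(l\,a_C),&j=0,\\ 5K\sum_{C'\prec C}\Gamma_{C'},&j\ge1.\end{cases}
\end{aligned}\tag{3}$$
Here $a_C$ is the proximal weight of the cluster, $v_C$ is its noise level, and $\Gamma_C$ will bound the error of its proximal step. Let $\bar p_C\le1$ be the smallest integer power of two that is at least $v_C/(a_C\Gamma_C)$.

The objectives of the clusters are nested Moreau envelopes. At level $0$, set $F_{\{i\}}=L_i$. At higher levels, set $F_C=\sum_{C'\prec C}M_{C'}$. At every level,
$$M_C(x)=\min_{y\in\mathcal W}\Big\{F_C(y)+\frac{a_C}2\|y-x\|^2\Big\},\qquad x\in\mathbb R^d.\tag{4}$$

The leader of $C$ runs two procedures. Prox approximately solves (4), and Grad estimates $\nabla M_C$. The argument $p$ is a share of the privacy budget. All calls use fresh randomness.

**Procedure Prox$(C,x,p)$**

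1. Set $\theta=1/(4l)$ at level $0$ and $\theta=1/K$ otherwise. Set $N=\Lambda/\theta$ and $y_0=z_0=x$.
2. For $k=1,\dots,N$:
   - Set $q_k=(1-\theta)y_{k-1}+\theta z_{k-1}$.
   - At level $0$, with $C=\{i\}$, set $g_k=\nabla L_i(q_k)+\mathcal N\big(0,\frac{B\tau_i^2}{p\theta d}I\big)$.
   - At higher levels, set $g_k=\sum_{C'\prec C}\mathrm{Grad}(C',q_k,p/K)$.
   - Set $z_k=\Pi\big((1-\theta)z_{k-1}+\theta(x-g_k/a_C)\big)$ and $y_k=(1-\theta)y_{k-1}+\theta z_k$.
3. Return the point $y_N$ and the vector $h=a_C(x-z_N)$.

**Procedure Grad$(C,x,p)$**

Each occurrence of $h(p')$ below is the vector returned by an independent call of Prox$(C,x,p')$.

1. If $p\ge\bar p_C$, return $h(p)$.
2. Otherwise write $\bar p_C=2^Jp$. Draw $s\in\{1,\dots,J\}$ with probability $2^{-s}$, and $s=0$ with the remaining probability.
3. If $s=0$, return $h(p)$. Otherwise return $h(p)+2^s\big(h(2^sp)-h(2^{s-1}p)\big)$.

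**Algorithm 1 (Multi-Level Private Learning)**

1. Fix a public $w_0\in\mathcal W$. Write $\pi(C)$ for the parent of $C$, and set $x_{\pi(C)}=w_0$ for $C\in\mathcal P_H$.
2. For $j=H,\dots,0$, and for all $C\in\mathcal P_j$ in parallel, let $x_C$ be the point returned by Prox$(C,x_{\pi(C)},1)$. Broadcast $x_C$ in $C$.
3. Node $i$ outputs its level-$0$ point $\hat w_i=x_{\{i\}}$.

*Budget cap.* Each level-$0$ call Prox$(\{i\},x,p)$ adds $\Lambda p$ to the *load* of node $i$. If a call would take the load above $B$, the node skips it and returns $(x,0)$.

*Note 1.* Every share used at level $j$ is a power of two in $[K^{j-H},1]$. Since $K^H\le t$, we always have $J\le\log_2t\le\Lambda$.

**Lemma 2 (Communication Cost).** Algorithm 1 takes at most $t$ rounds. In each round, a node evaluates $\nabla L_i$ at most $l$ times, and an edge carries at most one vector and one share.

*Proof.* A call of Prox at level $0$ takes $R_0=4\Lambda$ rounds. At level $j\ge1$, an iteration consists of a broadcast, at most three calls of Prox in each child, and a summation along a shortest-path tree. The children work in parallel, so $R_j=\Lambda K(2r_j+3R_{j-1})$ rounds suffice.

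Since $2r_j\le K^{j-1}R$, induction gives $R_j\le R(4\Lambda K)^j$. If $H\ge1$, the total is at most $\sum_j(R_j+r_j)\le3R(4\Lambda K)^H\le t$. If $H=0$, it is $4\Lambda\le t$. Clusters that communicate at the same time are disjoint, which gives the claim about edges. ∎

### 3.3 Privacy Analysis

**Theorem 3 (Privacy Guarantee).** Algorithm 1 is $\mu^2/2$-zCDP.

*Proof.* The draws of $s$ do not depend on the data, so we may reveal them and condition on them. They fix the schedule of noisy subgradients and all noise variances.

A query to $\nabla L_i$ has sensitivity at most $2c_1/m_i$. It therefore costs $p\theta\mu^2/(2B)$, and a level-$0$ call costs $\Lambda p\mu^2/(2B)$. By the cap, all queries to $\mathcal D_i$ together cost at most $\mu^2/2$. The transcript depends on $\mathcal D_i$ only through these queries, so adaptive composition proves the claim. ∎

## 4 Utility Analysis

### 4.1 Main Results

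**Theorem 4 (Utility Analysis).** There is an absolute constant $c$ such that, for every connected graph, all datasets, $t\ge64$ and $1\le l\le t^3$, Algorithm 1 satisfies
$$\mathrm{Err}\le e^{c\sqrt{\ln t\,\ln\ln t}}\,(\log_2n)\,D\left(\frac{nG}{\sqrt{tl}}+\frac{\beta|\mathcal E|}t+\sqrt{\Big(1+\frac nt\Big)\sum_i\tau_i^2}\right).$$

The proof is in Section 8.1.

**Theorem 5 (Lower Bounds).** Let $\mathcal W$ be the centred ball of diameter $D$, let $\ell(z,w)=-\langle z,w\rangle$ with $\|z\|\le G$, and let $\phi=0$. Let every $m_i=m$, and put $\tau=2G\sqrt d/(m\mu)$. Consider $t$-round protocols with unlimited computation and message length.

(a) Let $V_t$ be the largest size of a ball of radius $t$ in $\mathcal G$. If $d\ge36\mu^2V_t$, every $\mu^2/2$-zCDP protocol has an input with
$$\mathrm{Err}\ge\frac{nD}8\min\Big\{G,\frac\tau{24\sqrt{V_t}}\Big\}.$$
The same statement, with $\mu=6\epsilon$, holds for $(\epsilon,\delta)$-differentially private protocols when $\epsilon\le1$ and $\delta\le\epsilon^3/(12V_t\sqrt d)$.

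(b) On a path with $n\ge4t+2$ nodes, every protocol, private or not, has an input with
$$\mathrm{Err}\ge\frac{nD}{10}\min\Big\{G,\frac\beta{4t+2}\Big\}.$$

The proof is in Section 8.2.

**Corollary 6 (Worst-Case Rate).** Let $c_1=G$ and $m_i=m$. Suppose that
$$t\ge64,\quad n\ge4t+2,\quad d\ge36\mu^2(2t+1),\quad G/t\le\beta\le Gt,\quad\tau\le G\sqrt t.$$
Consider the minimax value of $\mathrm{Err}/n$ for $t$-round $\mu^2/2$-zCDP protocols. Its maximum over connected $n$-node graphs with a fixed degree bound (at least two) is
$$D\Big(\frac\beta t+\frac\tau{\sqrt t}\Big)$$
up to a factor $t^{o(1)}\log n$.

*Proof.* Apply Theorem 4 with $l=\lceil tG^2/\beta^2\rceil\le t^3$. Apply Theorem 5 to the path, where $V_t=2t+1$. ∎

### 4.2 Discussion

For equal dataset sizes, Theorem 4 replaces $n\tau$ in (2) by $n\tau/\sqrt{\min\{t,n\}}$. On a long path, this is the benefit of averaging over every node that a message can reach. In particular, privacy does not change the rate, up to our loss factor, as long as $\tau\le\beta/\sqrt t$. The bound (2) gives this only for $\tau\lesssim\beta/t$. For $t\ge n$, the privacy term is $\sqrt n\,\tau$, which matches Theorem 5(a) on every graph.

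The results have the following limits. The factor $t^{o(1)}\log n$ makes the improvement asymptotic, and the hierarchy requires knowledge of the graph. We do not claim optimality for the term in $l$, or for each individual graph. Under $(\epsilon,\delta)$-differential privacy, the upper and lower privacy terms differ by a further $\sqrt{\ln(1/\delta)}$.

## 5 Comparison with Baseline Algorithms

We compare guarantees and report no experiments. Take a path with $n=4t+2$ and $G=D=\beta=1$, and allow enough local computation. The table gives the error per node, without logarithmic factors.

| Method | Error bound | At $\tau=t^{-1/2}$ |
|---|---|---|
| Multi-step ADMM (Huang and Gong, 2020) | $1/t+\tau$ | $t^{-1/2}$ |
| Accelerated server method on the whole path | $n/t+\tau/\sqrt n$ | $1$ |
| The same on segments of the best length $r$, ignoring disagreement between segments | $r/t+\tau/\sqrt r$ | $t^{-2/3}$ |
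| Algorithm 1 | $t^{o(1)}(1/t+\tau/\sqrt t)$ | $t^{-1+o(1)}$ |
| Lower bound, under the conditions of Corollary 6 | $1/t+\tau/\sqrt t$ | $t^{-1}$ |

The server rows use the count of about $1/\alpha$ server rounds for error $\alpha$ with nonsmooth losses (Gao et al., 2024).

## 6 Related Work

### 6.1 Distributed Optimization

Lan et al. (2020) obtain $O(1/t)$ communication rates for nonsmooth problems using many local steps, without privacy. Kluger et al. (2026) study accelerated decentralized stochastic optimization. Vogels et al. (2022) show that partial averaging helps decentralized stochastic gradient descent even when the spectral gap vanishes, which is close in spirit to our question.

Prox is an accelerated stochastic approximation method (Ghadimi and Lan, 2012), analysed with the inexact oracles of Devolder et al. (2014). Accelerating over approximate proximal steps is the idea of Catalyst (Lin et al., 2015).

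### 6.2 Differentially Private Empirical Risk Minimization

The estimator in Grad follows Blanchet and Glynn (2015). Asi et al. (2021) use it for gradients of Moreau envelopes, and Carmon et al. (2023) build a private proximal estimator from it. Ghazi et al. (2024) reduce bias with random batch sizes and a randomly consumed privacy budget. These are the closest techniques to ours, and all are centralized. Our addition is the recursion through a network, in which the approximation error grows by $O(K)$ per level and the noise level by only $O(\log t)$.

Theorem 5(a) adapts fingerprinting (Bun et al., 2014) in the Beta-prior form of Steinke and Ullman (2017). Both lower bounds use locality in the sense of Linial (1992).

### 6.3 Differentially Private Distributed Learning

Our question and error measure come from Huang and Gong (2020). Ryu and Kim (2022) analyse private ADMM with multiple local updates and a server. Lowy and Razaviyayn (2023) and Gao et al. (2024) obtain optimal privacy error with an untrusted server. Fan et al. (2026) reduce noise in private decentralized optimization of smooth losses, with rates that depend on the spectral gap. To our knowledge, no earlier result combines a decaying privacy term with a nearly $1/t$ communication term on arbitrary connected graphs.

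## 7 Conclusion

The privacy floor in the ADMM bound can be lowered from $\tau$ to $\tau/\sqrt{\min\{t,n\}}$ on every connected network, at the cost of a factor $t^{o(1)}\log n$. In high dimension, paths show that the resulting rate is nearly optimal in the worst case. It remains open to remove this factor and to find the optimal rate on each individual graph.

## 8 Appendix

### 8.1 Proof of Theorem 4

Until the last step, we analyse the algorithm without the budget cap.

As a Moreau envelope, $M_C$ is convex and has the $a_C$-Lipschitz gradient $\nabla M_C(x)=a_C(x-y^*)$, where $y^*$ is the minimizer in (4). For $x\in\mathcal W$ we have $M_C(x)\le F_C(x)$, and strong convexity gives
$$a_C\|x-y^*\|^2\le F_C(x)-F_C(y^*).$$
Thus $\|\nabla M_C(x)\|$ is at most the Lipschitz constant of $F_C$ on $\mathcal W$. By induction, $F_C$ is $|C|G$-Lipschitz and $F_C\le\sum_{i\in C}L_i$ on $\mathcal W$.

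**Lemma 7 (Inexact Acceleration).** Consider Prox$(C,x,p)$ with $x\in\mathcal W$. Write $a=a_C$, $F=F_C$ and $\Phi=F+\frac a2\|\cdot-x\|^2$. Suppose that, given the past, $g_k$ has mean $\bar g_k$ and satisfies $\mathbb E\|g_k-\bar g_k\|^2\le\sigma^2$. Suppose also that an affine function $f_k$ with slope $\bar g_k$ satisfies
$$f_k(y)\le F(y)\le f_k(y)+\frac a{8\theta^2}\|y-q_k\|^2+\Delta\qquad(y\in\mathcal W).\tag{5}$$
Then, for every fixed $u\in\mathcal W$,
$$\mathbb E\Big[\Phi(y_N)+\frac a2\|z_N-u\|^2\Big]\le\Phi(u)+\frac{|C|GD}{t^3}+\frac{\theta\sigma^2}a+\frac\Delta\theta .$$

*Proof.* Let $\chi=\frac a2\|\cdot-x\|^2$ and $\xi_k=g_k-\bar g_k$. Since $y_k-q_k=\theta(z_k-z_{k-1})$, (5) and the convexity of $\chi$ give
$$\Phi(y_k)\le(1-\theta)\Phi(y_{k-1})+\theta(f_k+\chi)(z_k)+\frac a8\|z_k-z_{k-1}\|^2+\Delta .$$
The point $z_k$ minimizes over $\mathcal W$ the $a$-strongly convex function
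$$z\mapsto\theta\big(\langle g_k,z\rangle+\chi(z)\big)+\frac{(1-\theta)a}2\|z-z_{k-1}\|^2 .$$
Comparing with $u$ and using $f_k(u)\le F(u)$, we obtain
$$\begin{aligned}&\theta(f_k+\chi)(z_k)+\frac{(1-\theta)a}2\|z_k-z_{k-1}\|^2+\frac a2\|z_k-u\|^2\\&\qquad\le\theta\Phi(u)+\frac{(1-\theta)a}2\|z_{k-1}-u\|^2+\theta\langle\xi_k,u-z_k\rangle .\end{aligned}$$
Let $\Psi_k=\Phi(y_k)-\Phi(u)+\frac a2\|z_k-u\|^2$. Adding the two inequalities and using $\theta\le1/4$ gives
$$\begin{aligned}\Psi_k&\le(1-\theta)\Psi_{k-1}+\theta\langle\xi_k,u-z_k\rangle-\frac a4\|z_k-z_{k-1}\|^2+\Delta\\&\le(1-\theta)\Psi_{k-1}+\theta\langle\xi_k,u-z_{k-1}\rangle+\frac{\theta^2\|\xi_k\|^2}a+\Delta .\end{aligned}$$
The last inner product has mean zero. Also $\Psi_0=F(x)-F(u)\le|C|GD$ and $(1-\theta)^N\le e^{-\Lambda}\le t^{-3}$. Taking expectations and unrolling proves the lemma. ∎

Call $g$ an *$\eta$-subgradient* of $M$ at $x$ if $M(x')\ge M(x)+\langle g,x'-x\rangle-\eta$ for all $x'\in\mathbb R^d$. Put
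$$\Gamma_C(p)=E_C+\frac{v_C}{a_Cp},$$
so that $\Gamma_C(1)=\Gamma_C$.

**Lemma 8 (Error Recursion).** Let $C\in\mathcal P_j$ and $x\in\mathcal W$, and let $p\in[K^{j-H},1]$ be a power of two.

(i) For every fixed $u\in\mathcal W$, Prox$(C,x,p)$ satisfies
$$\mathbb E\Big[\Phi(y_N)+\frac{a_C}2\|z_N-u\|^2\Big]\le\Phi(u)+\Gamma_C(p).$$

(ii) If $g$ is the output of Grad$(C,x,p)$, then $\mathbb Eg$ is a $2\Gamma_C$-subgradient of $M_C$ at $x$, and
$$\mathbb E\|g-\mathbb Eg\|^2\le\frac{42\Lambda v_C}p+4a_C\Gamma_C .$$

*Proof.* We use induction on the level and write $a=a_C$.

*Part (i) at level $0$.* Let $f_k(y)=L_i(q_k)+\langle\nabla L_i(q_k),y-q_k\rangle$. Then
$$0\le L_i(y)-f_k(y)\le2G\|y-q_k\|\le\frac a{8\theta^2}\|y-q_k\|^2+\frac{8G^2\theta^2}a .$$
Lemma 7 with $\Delta=8G^2\theta^2/a$, $\sigma^2=v_C/(p\theta)$ and $\theta=1/(4l)$ gives (i).

*Part (i) implies part (ii) at the same level.* We always have $\Phi(y_N)\ge M_C(x)$. Taking $u=y^*$ in (i) therefore gives
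$$\mathbb E\|h(p)-\nabla M_C(x)\|^2=a^2\,\mathbb E\|z_N-y^*\|^2\le2a\Gamma_C(p).\tag{6}$$
Next, fix $x'\in\mathbb R^d$, and let $u$ be the minimizer in (4) at $x'$. By (i),
$$\begin{aligned}M_C(x')&=\Phi(u)+\frac a2\|u-x'\|^2-\frac a2\|u-x\|^2\\&\ge M_C(x)-\Gamma_C(p)+\frac a2\,\mathbb E\big[\|z_N-u\|^2+\|u-x'\|^2-\|u-x\|^2\big].\end{aligned}$$
The bracket equals $\|u-z_N+x-x'\|^2+2\langle x-z_N,x'-x\rangle$. Hence $\mathbb Eh(p)$ is a $\Gamma_C(p)$-subgradient of $M_C$ at $x$.

The mean of Grad telescopes to $\mathbb Eg=\mathbb Eh(\max\{p,\bar p_C\})$. By the choice of $\bar p_C$, we have $\Gamma_C(p')\le2\Gamma_C$ for all $p'\ge\bar p_C$. This proves the claim about the mean. If $p\ge\bar p_C$, then (6) also bounds the variance by $4a\Gamma_C$.

Suppose instead that $p<\bar p_C$. Since $\bar p_C<2v_C/(a\Gamma_C)$, every $p'\le\bar p_C$ satisfies $E_C\le\Gamma_C\le2v_C/(ap')$. So the right side of (6) at share $p'$ is at most $6v_C/p'$. The first term of $g$ is independent of the correction, and therefore
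$$\mathbb E\|g-\mathbb Eg\|^2\le\frac{6v_C}p+\sum_{s=1}^J2^{-s}4^s\cdot2\Big(\frac{6v_C}{2^sp}+\frac{6v_C}{2^{s-1}p}\Big)=\frac{(6+36J)v_C}p .$$
By Note 1, this is at most $42\Lambda v_C/p$.

*Part (ii) at level $j-1$ implies part (i) at level $j$.* Put $S=\sum_{C'\prec C}\Gamma_{C'}$ and $A=\sum_{C'\prec C}a_{C'}$. By (3), $A\le aK^2/8=a/(8\theta^2)$. By (ii), the function
$$f_k(y)=F_C(q_k)+\langle\bar g_k,y-q_k\rangle-2S$$
is at most $F_C$ on all of $\mathbb R^d$. Since $\nabla F_C$ is $A$-Lipschitz,
$$F_C(y)+F_C(2q_k-y)\le2F_C(q_k)+A\|y-q_k\|^2 .$$
Substituting $F_C(2q_k-y)\ge f_k(2q_k-y)$ proves (5) with $\Delta=4S$.

Given the past, the children's answers are independent, and each uses the share $p/K$. We may therefore take $\sigma^2=Kv_C/p+4AS$, which gives
$$\frac{\theta\sigma^2}a\le\frac{v_C}{ap}+\frac{KS}2 .$$
Finally, induction in (3) shows that $\Gamma_{C'}\ge|C'|GD/t^3$, so $|C|GD/t^3\le S$. The total error in Lemma 7 is at most $(1+K/2+4K)S+v_C/(ap)\le\Gamma_C(p)$. ∎

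**Lemma 9 (Load Bound).** Without the cap, all loads are at most $B$ with probability at least $1-t^{-2}$.

*Proof.* Fix a node. Let $X_j(p)$ and $Y_j(p)$ be the loads placed on it by one call of Prox and Grad, respectively, at its level-$j$ cluster with share $p$. They depend only on the draws of $s$ inside that call.

Put $\kappa=1/(5\Lambda^2)$ and $\gamma_j=\kappa^j/\Lambda$. We claim that
$$\mathbb Ee^{\gamma_jX_j(p)}\le e^p.$$
This holds at level $0$ because $X_0(p)=\Lambda p$. If it holds at level $j$, Jensen's inequality gives $\mathbb Ee^{\gamma_{j+1}X_j(p')}\le e^{\kappa p'}$. Using $2^sp\le1$ and $e^x-1\le2x$ on $[0,1]$, we get
$$\mathbb Ee^{\gamma_{j+1}Y_j(p)}\le e^{\kappa p}\Big(1+\sum_{s=1}^J2^{-s}\big(e^{2\kappa2^sp}-1\big)\Big)\le e^{\kappa p}(1+4\kappa Jp)\le e^{5\kappa\Lambda p},$$
where $J=0$ if $p\ge\bar p_C$. Now $X_{j+1}(p)$ is a sum of $\Lambda K$ independent copies of $Y_j(p/K)$. Since $5\kappa\Lambda^2=1$, the claim follows at level $j+1$.

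The total load $X$ comes from $H+1$ independent calls with share $1$, so $\mathbb Ee^{\gamma_HX}\le e^{H+1}$. Markov's inequality gives $\Pr[X>B]\le1/(nt^2)$. A union bound over the nodes finishes the proof. ∎

**Completing the proof.** Let $\zeta_C=\|x_C-x_{\pi(C)}\|$. Apply Lemma 8(i) with $p=1$ and $u=y^*$, conditionally on $x_{\pi(C)}$:
$$\mathbb E\Big[F_C(x_C)+\frac{a_C}2\zeta_C^2\Big]\le\mathbb EM_C(x_{\pi(C)})+\Gamma_C .$$
Sum over the clusters of all levels. Above level $0$, the term $F_C(x_C)$ cancels the terms $M_{C'}(x_C)$ of its children. At the top level, $M_C(w_0)\le\sum_{i\in C}L_i(w^*)+a_CD^2/2$. Thus
$$\mathbb E\Big[\sum_i\big(L_i(\hat w_i)-L_i(w^*)\big)+\sum_C\frac{a_C}2\zeta_C^2\Big]\le\frac{D^2}2\sum_{C\in\mathcal P_H}a_C+\sum_C\Gamma_C .\tag{7}$$

For an edge $\{i,i'\}$, the triangle inequality along the hierarchy bounds $\|\hat w_i-\hat w_{i'}\|$ by the sum of $\zeta_C$ over the clusters with $\{i,i'\}\in\partial C$. So the feasibility term in (1) is at most
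$$2\beta\sum_C|\partial C|\zeta_C\le\sum_C\Big(\frac{a_C}2\zeta_C^2+\frac{2\beta^2|\partial C|^2}{a_C}\Big).\tag{8}$$

By (3), the sum of $\Gamma_C$ over a level grows by a factor of at least $5K$ from each level to the next. Hence
$$\sum_C\Gamma_C\le2\sum_{C\in\mathcal P_H}\Gamma_C=2(5K)^H\sum_{C\in\mathcal P_0}E_C+2\sum_{j=0}^H(5K)^{H-j}\sum_{C\in\mathcal P_j}\frac{v_C}{a_C}.\tag{9}$$
Combining (7)–(9) with the definition of $b_C$ gives
$$\mathrm{Err}\le\frac{D^2}2\sum_{C\in\mathcal P_H}a_C+\sum_C\frac{b_C^2}{a_C}+\frac{2(5K)^HnGD}{t^3}.$$

Put $U_j=K^{j-H}\sum_{C\in\mathcal P_j}b_C$. The definition of $a_C$ yields
$$\sum_{C\in\mathcal P_H}a_C=\frac1D\sum_{j=0}^H8^{H-j}U_j,\qquad\sum_{C\in\mathcal P_j}\frac{b_C^2}{a_C}\le DU_j .$$
With $T=K^H\le t$, we conclude that
$$\mathrm{Err}\le2\cdot8^HD\sum_{j=0}^HU_j+\frac{2\cdot5^HnGD}{t^2}.\tag{10}$$
Lemma 1 gives $K^{j-H}|\mathcal P_j|\le1+4n/T$. Together with its boundary estimate and the Cauchy–Schwarz inequality, this shows that
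$$U_j\le\frac{16\beta|\mathcal E|}T+5^{H/2}\left(\frac{2nG}{\sqrt{Tl}}+\sqrt{2(42\Lambda)^HB\Big(1+\frac{4n}T\Big)\sum_i\tau_i^2}\right).\tag{11}$$

Let $\psi=e^{\sqrt{\ln t\,\ln\ln t}}$. We have $H\le\ln t/\ln K=O(\sqrt{\ln t/\ln\ln t})$, so both $K$ and $\Lambda^{H+1}$ are $\psi^{O(1)}$. The choice of $H$ gives $t<3R(4\Lambda K)^{H+1}$. Therefore $t/T$ and $B$ are both at most $\psi^{O(1)}\log_2n$. Since $t^{-2}\le1/\sqrt{tl}$, inequalities (10) and (11) prove the stated bound without the cap.

Finally, run the capped and uncapped algorithms on the same coins. By Lemma 9, they agree except with probability at most $t^{-2}$. The quantity inside the expectation in (1) ranges over an interval of length at most $nGD+2\beta|\mathcal E|D$. So the cap adds at most $t^{-2}(nGD+2\beta|\mathcal E|D)$, which the bound absorbs. ∎

### 8.2 Proof of Theorem 5

After $t$ rounds, the law of $\hat w_i$ depends only on the datasets within distance $t$ of node $i$. Both parts use this fact.

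**Part (a), for zCDP.** Fix a node $i$, and let $U$ be its ball of radius $t$. Let $\mathcal D,\mathcal D'$ differ in one record. Consider three kinds of transcript law:

- $P$, when every node holds $\mathcal D$;
- $P_u$, when only node $u$ is switched to $\mathcal D'$;
- $Q$, when all nodes of $U$ are switched to $\mathcal D'$.

Given the transcript so far, the law of a node's next messages or output depends on the data only through its own dataset. Thus, with respect to a common dominating measure, the transcript density is a product with one data-dependent factor per node. It follows that, $P$-almost surely,
$$\ln\frac PQ=\sum_{u\in U}Z_u,\qquad Z_u=\ln\frac P{P_u}.\tag{12}$$
Taking expectations under $P$ gives $\mathrm{KL}(P\|Q)\le V_t\mu^2/2$. By locality, the law of $\hat w_i$ under $Q$ equals its law when every node holds $\mathcal D'$.

Let $k=\min\{m,\lfloor\sqrt d/(6\mu\sqrt{V_t})\rfloor\}\ge1$. Draw $\vartheta$ uniformly from $[-1,1]^d$. Given $\vartheta$, draw independent $X_1,\dots,X_k\in\{-1,1\}^d$, each with independent coordinates and mean $\vartheta$. Give every node the records $GX_s/\sqrt d$ for $s\le k$, padded with zero records.

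Put $S=\sum_sX_s$ and $w=2\hat w_i/D$, so that $\|w\|\le1$. Since all local objectives agree,
$$L_i(\hat w_i)-L_i(w^*)=\frac{GD}{2m\sqrt d}\big(\|S\|-\langle w,S\rangle\big).\tag{13}$$

Fix $s$, and let $w'$ be the rescaled output when record $s$ is replaced by zero at every node. Given $\vartheta$, it is independent of $X_s$. Hoeffding's lemma gives $\mathbb Ee^{\alpha\langle w',X_s-\vartheta\rangle}\le e^{\alpha^2/2}$. The KL divergence from the law of $(\vartheta,X,w)$ to that of $(\vartheta,X,w')$ is at most $V_t\mu^2/2$. By the Donsker–Varadhan inequality,
$$\mathbb E\langle w,X_s-\vartheta\rangle\le\inf_{\alpha>0}\frac{V_t\mu^2+\alpha^2}{2\alpha}=\mu\sqrt{V_t}.\tag{14}$$

The uniform prior has posterior mean $\mathbb E[\vartheta\mid X]=S/(k+2)$, and $w$ is independent of $\vartheta$ given $X$. Hence
$$\mathbb E\langle w,S\rangle=\frac{k+2}2\sum_{s=1}^k\mathbb E\langle w,X_s-\vartheta\rangle\le\frac32k^2\mu\sqrt{V_t}\le\frac{k\sqrt d}4 .$$
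On the other hand, $\mathbb E\|S\|\ge k\,\mathbb E\|\vartheta\|\ge k\,\mathbb E\|\vartheta\|_1/\sqrt d=k\sqrt d/2$. So (13) has expectation at least
$$\frac{GDk}{8m}\ge\frac D8\min\Big\{G,\frac\tau{24\sqrt{V_t}}\Big\}.$$
Sum over $i$ and drop the nonnegative feasibility term. Some input has error at least the average, which proves the claim.

**Part (a), for $(\epsilon,\delta)$-differential privacy.** It suffices to prove (14) with $\mu=6\epsilon$. Applying the privacy inequality to the events $\{Z_u>2\epsilon\}$ and $\{Z_u<-2\epsilon\}$ gives
$$P(|Z_u|>2\epsilon)\le\frac\delta{1-e^{-\epsilon}}+\frac\delta{e^{2\epsilon}-e^\epsilon}\le\frac{3\delta}\epsilon .$$
Let $A$ be the event that the density of $P$ is positive and $|Z_u|\le2\epsilon$ for all $u\in U$. Then $\eta=P(A^c)\le\epsilon^2/(4\sqrt d)$.

For $|z|\le2$ we have $z\le1-e^{-z}+2z^2$. Therefore
$$\mathbb E_P[Z_u\mathbf 1_A]\le P(A)-P_u(A)+8\epsilon^2\le P_u(A^c)+8\epsilon^2\le e^\epsilon\eta+\delta+8\epsilon^2\le9\epsilon^2 .$$
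By (12),
$$\mathrm{KL}\big(P(\cdot\mid A)\,\|\,Q\big)\le\frac{9V_t\epsilon^2}{1-\eta}+\ln\frac1{1-\eta}\le\frac{25}2V_t\epsilon^2 .$$
Replace $P$ by $P(\cdot\mid A)$ for each dataset. The argument for (14) then gives the bound $5\epsilon\sqrt{V_t}$. Since $|\langle w,X_s-\vartheta\rangle|\le2\sqrt d$, undoing the replacement adds at most $4\sqrt d\,\eta\le\epsilon$. This proves (14) with $\mu=6\epsilon$.

**Part (b).** Put $\nu=2t+1$ and $\gamma=\min\{G,\beta/(2\nu)\}$, and fix a unit vector $e_1$. Number the nodes along the path. Give each node a sign $\varsigma_i$ and let all its records equal $\varsigma_i\gamma e_1$. Let $E^*$ be the largest error over all sign patterns.

Let $y_i^+$ and $y_i^-$ be the values of $\mathbb E\langle e_1,\hat w_i\rangle$ under the two constant patterns. Then
$$\gamma\sum_i\Big(\frac D2-y_i^+\Big)\le E^*,\qquad\gamma\sum_i\Big(\frac D2+y_i^-\Big)\le E^*,\tag{15}$$
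and every summand is nonnegative.

For $s\in\{0,\dots,2\nu-1\}$, give sign $+$ to the nodes within distance $t$ of an integer congruent to $s$ modulo $2\nu$. Give sign $-$ to the rest. If $i\equiv s$ and $i\le n-\nu$, then node $i$ sees only $+$ within distance $t$, and node $i+\nu$ sees only $-$. The segments $[i,i+\nu]$ for these $i$ are disjoint. Since $\beta\ge2\nu\gamma$ and each edge is counted twice, the expected feasibility term is at least
$$4\nu\gamma\sum_{i\equiv s,\ i\le n-\nu}\big(y_i^+-y_{i+\nu}^-\big).$$
The excess risk is at least $-\gamma nD/2$, because $\sum_iL_i(w^*)\le0$. Averaging over $s$, and using (15) and $n\ge2\nu$, gives
$$E^*\ge-\frac{\gamma nD}2+2\gamma\Big((n-\nu)D-\frac{2E^*}\gamma\Big)\ge\frac{\gamma nD}2-4E^* .$$
Thus $E^*\ge\gamma nD/10$. ∎
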